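# Exact Round-by-Round Accuracy of Collaborative Clustering in the Two-Cluster Contextual Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participants who share a graph but hold different attributes of its nodes can cluster the nodes together. Existing methods save communication by clustering locally and merging the results. We ask how much accuracy such savings must cost.

We study the two-cluster contextual stochastic block model with known parameters, constant average degree, a fixed number of participants, and a number of Gaussian attributes proportional to the number $n$ of nodes. For every fixed number $Q$ of broadcast rounds, we determine the limiting optimal misclassification rate over all protocols with $o(n^2)$ bits. If local computation is unrestricted, $O(n)$ bits suffice to approach this rate.

In one round, the effective signal strengths of the local solutions add up, and nothing more can be gained. If no participant beats random guessing alone, no such protocol does. Otherwise, with two or more participants, the gap to the centralized optimum is positive for every $Q$ and decays exponentially in $Q$.

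**Index Terms:** attributed graph clustering, collaborative learning, communication lower bounds

## 1 Introduction

Many networks come with attributes on their nodes, and these attributes often belong to different organizations. Consider two platforms that know the same friendship graph. One records what its users read, and the other records what they watch. They would like to find the user communities without pooling their records.

Zhang et al. [1] introduced kCAGC for this vertical setting. Each participant filters and clusters its own attributes, and the intersections of the local clusters are then merged. Their analysis derives collaborative success from local success under separation and proximity conditions. Their experiments show accuracy close to that of centralized methods. Related grid constructions give constant-factor approximations of the $k$-means cost [2], [3]. These results leave open how accurate the best communication-saving method can be.

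We study this question in the contextual stochastic block model [4]. Lu and Sen [5] established its centralized recovery threshold. Its optimal centralized accuracy has been characterized without a graph [6] and for diverging degrees [7], and predicted for constant degree in [8].

Lower bounds under limited access to the data usually restrict the operations. Celentano, Montanari and Wu [9] prove that approximate message passing is optimal among first-order methods, which is the closest exact result to ours. Bounds on adaptivity are known for matrix–vector queries [10] and linear measurements [11]. Bounds for arbitrary messages, such as [2] and [12], give the order of the communication needed for a target accuracy. To our knowledge, none of these works determines the best accuracy attainable with arbitrary messages.

Our contributions, for the model and fixed parameters of Section 3.1, are the following.

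- We give a recursion for the optimal error after $Q$ rounds, and prove that no protocol with $o(n^2)$ bits beats it asymptotically.
- We approach this error with $O(n)$ bits. The protocol has an exponential-time initialization, and we make no privacy claim for it.
- We deduce the exact value of merging local solutions, the necessity of local success, and the number of rounds needed to approach the centralized accuracy.

The protocol is a form of message passing with local inner iterations, as in [13]. The proofs borrow Gaussian conditioning [14], the area argument of [15], the use of many centered replicas [16], and the factorization of transcript likelihoods [17]. The main new step shows that, once the inner iterations have converged, any subquadratic message carries negligible further information.

## 2 Preliminaries

### 2.1 Gaussian scores

A *score of strength* $\gamma$ for $\sigma\in\{\pm1\}^n$ is a vector $y=\sqrt\gamma\,\sigma+\xi$, where $\xi$ is independent standard Gaussian noise. Scores $y_j$ with independent noises are equivalent to their *merge* $\sum_j\sqrt{\gamma_j}\,y_j/\sqrt{\sum_j\gamma_j}$, which has strength $\sum_j\gamma_j$.

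Logarithms are natural. Let $D$ be side information and $z$ a random vector with finite moments, with $\xi$ independent of both. Put $y_\tau=\sqrt\tau z+\xi$ and $C_\tau=\operatorname{Cov}(z\mid D,y_\tau)$. Then [18], [19]

$$\frac{d}{d\tau}I(z;y_\tau\mid D)=\tfrac12\mathbb E\operatorname{tr}C_\tau,\qquad \frac{d}{d\tau}\mathbb E\operatorname{tr}C_\tau=-\mathbb E\|C_\tau\|_F^2.\tag{1}$$

In particular,

$$I(z;z+\xi\mid D)\le\tfrac12\mathbb E\|z-\mathbb E[z\mid D]\|^2.\tag{2}$$

### 2.2 Broadcasting on trees

Take a Galton–Watson tree with Poisson$(d)$ offspring. Give the root a uniform sign, and let each child agree with its parent with probability $(1+\beta)/2$. Observe the tree and a score of strength $\gamma>0$ at every node. If $\mu$ is the posterior mean of the root's sign, define

$$F(\gamma)=\mathbb E\mu^2,\qquad \mathcal E(\gamma)=\tfrac12(1-\mathbb E|\mu|).$$

At zero, use right limits. For $d=0$ these functions are $f(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,\xi)$ and $\Phi(-\sqrt\gamma)$, where $\Phi$ is the normal distribution function.

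We use two published results.

- **Boundary irrelevance** [20]. For $\gamma>0$, suppose that the signs at depth $s$ are also revealed. The second moment of the root's posterior mean tends to $F(\gamma)$ as $s\to\infty$.
- **Stringy tree lemma** [21]; see also [20]. For a binary-input symmetric channel $W$, let $WB_c$ first flip the input with probability $(1-c)/2$ and then apply $W$. For $0\le c\le1$, the channel $(W_1\times\dots\times W_j)B_c$ can be simulated from the output of $W_1B_c\times\dots\times W_jB_c$.

## 3 The Proposed Methods

### 3.1 Problem Statement

**Centralized settings.** Fix $d\ge0$, $0\le\beta<1$ and $\theta>0$. The labels $\sigma\in\{\pm1\}^n$ are uniform. Given $\sigma$, the graph $\mathcal G$ contains each edge $ij$ independently with probability $d(1+\beta\sigma_i\sigma_j)/n$. The attribute matrix is $[X^1,\dots,X^L]$, where

$$X^l=\sqrt{\theta/n}\;\sigma(u^l)^\top+Z^l\in\mathbb R^{n\times m_l}.$$

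The entries of all $u^l$ and $Z^l$ are independent standard Gaussians. We fix $L$ and assume $m_l/n\to\alpha_l\in(0,\infty)$. All parameters are known.

**Collaborative settings.** Participant $l$ holds $\mathcal G$ and $X^l$. In each of $Q$ rounds, all participants simultaneously broadcast binary strings of prescribed lengths. A message may depend arbitrarily on the sender's data, earlier messages and random bits. The output $\hat\sigma\in\{\pm1\}^n$ is computed from the graph, the transcript and random bits. Its error is the expected fraction of misclassified nodes, up to swapping the clusters:

$$\operatorname{err}=\tfrac12-\tfrac1{2n}\mathbb E|\langle\hat\sigma,\sigma\rangle|.$$

A budget of $o(n^2)$ bits permits any vanishing number of bits per attribute entry. Lower bounds also cover private channels, since their messages could be broadcast.

### 3.2 Attributed Graph

The graph enters our analysis through the following lemma, proved in Appendix A.

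**Lemma 1.**

(a) $F$ is continuous and strictly increasing, with $F(\infty)=1$. The ratio $F(\gamma)/\gamma$ is non-increasing and tends to $\sum_{j\ge0}(d\beta^2)^j$ as $\gamma\downarrow0$. The function $\mathcal E$ is continuous and strictly decreasing.

(b) Let $y$ be a score of strength $\gamma>0$ and $a=\mathbb E[\sigma\mid\mathcal G,y]$. Then $\langle a,\sigma\rangle/n\to F(\gamma)$ in probability, and $\mathbb E\|a\|_1/n\to1-2\mathcal E(\gamma)$. For every $\varepsilon>0$ there are odd maps $\mathcal D_{\mathcal G}$, with Lipschitz constant independent of $n$ and $\mathcal G$, such that $\limsup_n\mathbb E\|\mathcal D_{\mathcal G}(y)-a\|^2/n\le\varepsilon$.

Define

$$g_l(q)=\frac{\alpha_l\theta^2q}{1+\theta q},\qquad T_l=g_l\circ F.$$

For $h\ge0$, let $\Gamma_l(h)$ be the largest nonnegative solution of $\gamma=T_l(h+\gamma)$. For $t=h+\gamma>0$, this equation reads

$$\frac ht+\frac{\alpha_l\theta^2}{t/F(t)+\theta t}=1.\tag{3}$$

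The left side is continuous and decreases strictly to zero in $t$. Thus there is at most one positive root, and exactly one if $h>0$. If there is none, then $F(0)=0$ and $\Gamma_l(0)=0$.

It follows that $\Gamma_l$ is non-decreasing in $h$ and jointly continuous in $(h,\theta,\alpha_l)$, including at $h=0$. For $h>0$, iterating $\gamma\mapsto T_l(h+\gamma)$ from zero converges to $\Gamma_l(h)$. Letting $t\downarrow0$ in (3) gives

$$\Gamma_l(0)>0\iff d\beta^2+\alpha_l\theta^2>1.\tag{4}$$

### 3.3 Basic method

Suppose first that participant $l$ has a *seed* $y_0^l$, an independent score of strength $\eta_l\ge0$. Round $r$ consists of the local steps $(r-1)K<k\le rK$. We omit the index $l$ when it is clear.

Set $q_0=p_0=0$ and $a_0=b_0=0$. Define the deterministic schedule

$$h_l^1=\eta_l,\qquad h_l^r=\sum_j\eta_j+\sum_{j\ne l}g_j(q^j_{(r-1)K})\quad(r\ge2),$$

$$q_k=F\big(h_l^r+g_l(q_{k-1})\big),\qquad p_k=\frac{\theta q_k}{1+\theta q_k},$$

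$$c_k=\sqrt{\theta(q_k-q_{k-1})},\qquad c'_k=\sqrt{\alpha_l\theta(p_k-p_{k-1})}.$$

While $h_l^r=0$, the steps are skipped and $q_k=0$. At all other steps $q_k>q_{k-1}$.

Let $e_k$ and $v_k$ be the Gram–Schmidt orthonormalizations of the vectors $a_k$ and $b_k$ below. Let $P_k$ and $P'_k$ project onto the orthogonal complements of $e_1,\dots,e_k$ and $v_1,\dots,v_k$, respectively.

**Protocol 1.** At step $k$, a participant performs three updates.

1. Merge its own scores with the latest broadcasts of the others. Apply a map $\mathcal D_{\mathcal G}$ to obtain $a_k$.
2. Set $w_k=P'_{k-1}X^\top e_k+c_kb_{k-1}$ and $b_k=\sum_{j\le k}c_jw_j/(1+\theta q_k)$.
3. Set $y_k=P_kXv_k+c'_ka_k$, and treat it as a score of strength $(c'_k)^2$.

After round $r$, it broadcasts a rounded merge of $y_0,\dots,y_{rK}$. The output is obtained by merging the final broadcasts, applying $\mathcal D_{\mathcal G}$, and rounding to signs.

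The scores $y_1,\dots,y_{rK}$ have total nominal strength $g_l(q_{rK})$. This lies between the $K$th iterate of $\gamma\mapsto T_l(h_l^r+\gamma)$ from zero and $\Gamma_l(h_l^r)$. By induction on $r$, each $h_l^r$ has a limit $h$ as $K\to\infty$, and

$$g_l(q_{rK})\to\Gamma_l(h)\quad\text{whenever }h>0.\tag{5}$$

### 3.4 Unsupervised method

No seeds are given in our problem. A participant with $\Gamma_l(0)>0$ can make one from a small fraction of its attributes. It tries many random seeds, selects a good outcome using one held-out block, and converts that outcome into a fresh score using a second block. Appendix B.2 gives the details.

### 3.5 Theoretical analysis

Define

$$\gamma_l^0=0,\qquad \gamma_l^{r+1}=\Gamma_l\Big(\sum_{j\ne l}\gamma_j^r\Big),\qquad \Sigma_Q=\sum_l\gamma_l^Q.$$

**Theorem 1.** In the model of Section 3.1, fix $Q\ge1$.

(a) Every sequence of $Q$-round protocols with $o(n^2)$ bits satisfies
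$$\liminf_{n\to\infty}\operatorname{err}\ge\mathcal E(\Sigma_Q).$$

(b) For every $\varepsilon>0$, there is a sequence of $Q$-round protocols with $O(n)$ bits and unrestricted local computation such that
$$\limsup_{n\to\infty}\operatorname{err}\le\mathcal E(\Sigma_Q)+\varepsilon.$$

*Proof Sketch.* We couple the attributes with exact Gaussian scores that Protocol 1 approximates. This gives (b).

For (a), we run an arbitrary protocol alongside these scores. Given the scores of a round, a participant's matrix reduces to a rank-one residual plus noise. An entropy calculation shows that this residual nearly attains equality in (2). Its posterior mean therefore stays small, even after a little extra information is supplied. Using many posterior samples, we deduce that $o(n^2)$ bits about the residual reveal negligible information about the labels. That bound supplies the hypothesis for the next round. The full proof is in Appendix B.

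## 4 Consequences for Collaborative Methods

All statements here concern the model of Section 3.1, with $n\to\infty$ and fixed $Q$. Optimal errors are infima of limiting errors.

### 4.1 Utility

A single participant can publish its answer in one round. Thus the case $L=Q=1$ shows that participant $l$ alone has optimal error $\mathcal E(\gamma_l^1)$. It also gives the centralized optimum $\mathcal E(\gamma^*)$, where $\gamma^*$ is the largest solution of $\gamma=\sum_lT_l(\gamma)$.

**Corollary 1.** If the participants' individual optimal errors are $\varepsilon_1,\dots,\varepsilon_L$, the optimal one-round error with $o(n^2)$ bits is
$$\mathcal E\Big(\sum_l\mathcal E^{-1}(\varepsilon_l)\Big).$$

This is Theorem 1 with $Q=1$. For $d=0$ and equal local errors $\varepsilon$, the value is $\Phi(\sqrt L\,\Phi^{-1}(\varepsilon))$.

The lower bound applies to optimized kCAGC [1, Protocol 3]. After local clustering, that protocol uses only the local memberships and centers. With $\hat k$ local clusters and $b$-bit coordinates, these can be broadcast in $o(n^2)$ bits whenever $\hat kb=o(n)$. Under this condition, no choice of graph filter, local algorithm or merging rule beats Corollary 1.

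### 4.2 Efficiency

**Corollary 2.** Let $L\ge2$.

(a) If $d\beta^2+\alpha_l\theta^2\le1$ for every $l$, every protocol with a fixed number of rounds and $o(n^2)$ bits has error tending to $1/2$.

(b) Otherwise, there are $\rho_1,\rho_2\in(0,1)$, depending only on the model parameters, such that for all $Q\ge1$,
$$\rho_1^Q\le\mathcal E(\Sigma_Q)-\mathcal E(\gamma^*)\le\rho_2^Q.$$

The proof is in Appendix C. In case (a), adding identical participants makes $\gamma^*$ arbitrarily large by (3). The centralized error can therefore be arbitrarily small while these protocols do no better than chance. In case (b), coming within $\delta$ of the centralized error with $o(n^2)$ bits takes $\Theta(\log(1/\delta))$ rounds as $\delta\downarrow0$.

## 5 Conclusion

For the two-cluster contextual block model, we determined the best accuracy of collaboration with a fixed number of rounds and subquadratic communication. A sufficiently large constant number of bits per node comes arbitrarily close to it. More clusters, a growing number of rounds, and a private protocol of the same accuracy are not covered by our results.

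## Appendix A: Proof for Lemma 1

**Part (a).** Fix a finite tree. Replace each Gaussian observation by $M$ independent noisy signs of correlation $\sqrt{\gamma/M}$. Let $W_\gamma$ be the channel from the root to all observations. We claim that $W_{c^2\gamma}$ can simulate $W_\gamma B_c$ for $0\le c\le1$.

Argue by induction on the height. The channel is a product of the root's $M$ observations and one factor for each child. Each factor at strength $c^2\gamma$ simulates the corresponding factor at strength $\gamma$ preceded by $B_c$. For a child, this uses the induction hypothesis and $B_cB_\beta=B_\beta B_c$. The stringy tree lemma completes the induction.

Preceding a channel by $B_c$ multiplies the posterior mean by $c$. As $M\to\infty$, the node log-likelihood ratios converge in law to those of Gaussian scores. Hence $F(c^2\gamma)\ge c^2F(\gamma)$ on each finite tree. Averaging and martingale convergence give the same inequality for the Galton–Watson tree.

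On a finite tree, the root's posterior mean is $\sqrt\gamma\sum_v\beta^{\operatorname{depth}(v)}y_v+O(\gamma\|y\|^2)$. Its second moment divided by $\gamma$ thus tends to $\sum_v\beta^{2\operatorname{depth}(v)}$. The limits in depth and in $\gamma\downarrow0$ are both increasing, so they commute with each other and with expectation. This gives the stated limit.

A stronger score can simulate a weaker one, and the root is isolated with probability $e^{-d}$. For $\gamma<\gamma'$, the martingale property therefore gives

$$F(\gamma')-F(\gamma)\ge e^{-d}\big(f(\gamma')-f(\gamma)\big),\tag{6}$$

$$e^{-d}\big(\Phi(-\sqrt\gamma)-\Phi(-\sqrt{\gamma'})\big)\le\mathcal E(\gamma)-\mathcal E(\gamma')\le\tfrac12\sqrt{F(\gamma')-F(\gamma)}.\tag{7}$$

Since $F$ increases and $F(\gamma)/\gamma$ does not, $F$ is locally Lipschitz on $(0,\infty)$. Together with $F\ge f$, these facts prove (a).

**Part (b).** The labeled neighborhoods of fixed depth around one or two fixed nodes converge to independent copies of the broadcast tree [22]. If the ball of radius $2s$ around $i$ is a tree with at most $N$ nodes, let $\mathcal D_{\mathcal G}(y)_i$ be the depth-$s$ tree posterior mean. Otherwise set it to zero.

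This map is odd. Its Jacobian has entries bounded by $\sqrt\gamma$, with at most $N$ nonzero entries in each row and column. It is thus $N\sqrt\gamma$-Lipschitz. As $n$, $N$ and $s$ tend to infinity in that order, both $\mathbb E[\mathcal D_{\mathcal G}(y)_i\sigma_i]$ and $\mathbb E[\mathcal D_{\mathcal G}(y)_i^2]$ tend to $F(\gamma)$.

Now reveal all labels at distance at least $s$ from $i$. The non-edges change posterior ratios inside the ball by a factor $1+o(1)$, because the ball has bounded size in probability and $\sum_j\sigma_j=o(n)$. Boundary irrelevance then gives $\limsup_n\mathbb Ea_i^2\le F(\gamma)$.

Expanding $\mathbb E(a_i-\mathcal D_{\mathcal G}(y)_i)^2$ proves the approximation claim. The two limits follow from this approximation and the asymptotic independence of neighborhoods. ∎

## Appendix B: Proof for Theorem 1

Write $x=(\sigma,u^1,\dots,u^L)$ and $\Theta=\sqrt{\theta/n}\,\sigma u^\top$. A vector is $o(\sqrt n)$ if its norm divided by $\sqrt n$ tends to zero in probability.

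### B.1 An exact coupling

We first generate $x$, the graph, the seeds and the *ideal observations*

$$w_k=c_ku+\zeta_k,\qquad y_k=c'_k\sigma+\xi_k,$$

with independent standard Gaussian noises for all participants and steps.

Let $a_k$ be the exact posterior mean of $\sigma$ given the graph, the participant's own scores $y_0,\dots,y_{k-1}$, and the others' scores from earlier rounds. Seeds count as belonging to round 1. Let $b_k=\mathbb E[u\mid w_1,\dots,w_k]$, which is the formula in Protocol 1. Define $e_k,v_k,P_k,P'_k$ from these vectors, resolving any Gram–Schmidt degeneracy by a fixed rule.

With a fresh standard Gaussian matrix $W$ for each participant, set

$$Z=\sum_{k\le QK}\big(e_k\zeta_k^\top P'_{k-1}+P_k\xi_kv_k^\top\big)+P_{QK}WP'_{QK},\qquad X=\Theta+Z.$$

Let $S_l^r$ consist of the graph, all ideal observations from rounds before $r$, and participant $l$'s observations from round $r$. Let $V$ consist of the graph and all ideal observations. Call $\{P_kAP'_k:A\in\mathbb R^{n\times m_l}\}$ the *unexplored block* after step $k$.

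**Lemma 2.**

(a) The matrices $Z^l$ are independent standard Gaussian matrices, independent of $x$, the graph and the seeds. Given $(x,S_l^r)$, or given $(x,V)$, their components in the current unexplored blocks are independent standard Gaussians on those blocks.

(b) Each $Z^l$ is independent of the collection consisting of $x$, the graph, the seeds and the other participants' ideal observations.

*Proof.* Reveal the noises round by round, with the participants in any order within a round. The direction $e_k$ is known before $\zeta_k$, and $v_k$ is known before $\xi_k$. The decomposition

$$P_{k-1}AP'_{k-1}=e_ke_k^\top AP'_{k-1}+P_kAv_kv_k^\top+P_kAP'_k$$

is orthogonal. After all revelations, the remaining components are independent standard Gaussians by construction.

Undo one revelation. This adds an independent standard Gaussian on an orthogonal subspace, and both subspaces are determined by earlier revelations. Backward induction proves (a). For (b), reveal the seeds and all other participants' noises first, and apply the same induction to $Z^l$ alone. ∎

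By Lemma 1(b), $\langle a_j,\sigma\rangle/n\to q_j$ in $L^1$. Taking conditional expectations gives $\langle a_j,a_k\rangle/n\to q_j$ for $j\le k$. The law of large numbers gives the analogous limits for $b_j$ and $u$, with $m_l$ and $p_j$. Consequently,

$$\begin{aligned}\sqrt{\theta/n}\,\langle e_k,\sigma\rangle&\to c_k,& (I-P_k)\sigma&=a_k+o(\sqrt n),\\ \sqrt{\theta/n}\,\langle v_k,u\rangle&\to c'_k,&(I-P'_k)u&=b_k+o(\sqrt n).\end{aligned}\tag{8}$$

Applying the orthogonal decomposition to $X$ yields

$$X=M_k+\Delta_k+P_k(\Theta+Z)P'_k,\qquad M_k=\sum_{j\le k}\big(e_jw_j^\top P'_{j-1}+P_jy_jv_j^\top\big).\tag{9}$$

Here $\Delta_k$ collects the errors in the two scalar limits of (8). It is a function of $\sigma$, $u$ and the observations so far. Both $M_k$ and $\Delta_k$ are orthogonal to the unexplored block. Since $\|\Delta_k\|_F^2=O(n+\|u\|^2)$, uniform integrability gives $\mathbb E\|\Delta_k\|_F^2=o(n)$.

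### B.2 Attaining the bound

**Lemma 3.** Suppose the participants know their seeds up to $o(\sqrt n)$. For every $\varepsilon>0$, Protocol 1 can be run with $O(n)$ bits so that the following holds with probability at least $1-\varepsilon-o(1)$. All its vectors $a_k,w_k,b_k,y_k$ are within $\varepsilon\sqrt n$ of the ideal ones, and its final denoised vector is within $\varepsilon\sqrt n$ of $\mathbb E[\sigma\mid V]$.

*Proof.* The vectors $(I-P'_{k-1})\zeta_k$ and $(I-P_k)\xi_k$ are projections of fresh noise onto spaces of bounded dimension. Thus (8) shows that the ideal vectors satisfy updates 2 and 3 up to $o(\sqrt n)$.

With probability tending to one, $\|X\|=O(\sqrt n)$, all vectors have norm $O(\sqrt n)$, and the Gram–Schmidt denominators are $\Theta(\sqrt n)$. These updates are therefore Lipschitz, uniformly in $n$, within a small multiple of $\sqrt n$ of the ideal values.

Lemma 1(b) supplies a Lipschitz denoiser of any accuracy. A vector of norm $O(\sqrt n)$ can be encoded within $\varepsilon'\sqrt n$ using $O(n)$ bits, for any fixed $\varepsilon'>0$. There are finitely many operations, so we choose their accuracies from last to first. ∎

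*Proof of Theorem 1(b).* If every $\Gamma_l(0)$ is zero, then $F(0)=0$ and $\mathcal E(\Sigma_Q)=1/2$, so there is nothing to prove.

Otherwise, each participant holds out two blocks $X',X''$ of $m'=\lfloor\delta m_l\rfloor$ columns. Let $\widetilde\Gamma_l$ refer to the remaining columns, and call $l$ *active* if $\widetilde\Gamma_l(0)>0$. For small $\delta$, some participant is active. Inactive participants use $\eta_l=0$. Each active participant makes a seed as follows.

*Finding a correlated direction.* Put $\bar q=F(\widetilde\Gamma_l(0))/2$. Given a seed of any strength $\eta'>0$, Lemma 3 and (5) produce, from the remaining columns, a unit vector $e$ with $\langle e,\sigma\rangle^2\ge\bar qn$. By a diagonal choice of accuracies, this has probability $1-o(1)$.

Thus, with probability $1-o(1)$ over the labels and data, the successful seeds have measure at least $1/2$ under $N(\sqrt{\eta'}\sigma,I)$. By the Neyman–Pearson lemma, they have measure at least $\Phi(-\sqrt{\eta'n})$ under $N(0,I)$. Trying $\lceil e^{\eta'n}\rceil$ pure-noise seeds therefore gives a list containing a successful outcome, with probability $1-o(1)$.

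Given $\sigma$ and this list, $\|X'^\top e\|^2$ has law $(1+\theta\langle e,\sigma\rangle^2/n)\chi^2_{m'}$ for each listed $e$. Select the maximizer. For small enough $\eta'$, the chi-square tail bound and a union bound show that $\rho=\langle e,\sigma\rangle/\sqrt n$ satisfies $\rho^2\ge\bar q/2$ with probability $1-o(1)$.

*Making a fresh score.* Put $v=X''^\top e/\|X''^\top e\|$. Since $\|X''^\top e\|^2/m'=1+\theta\rho^2+o(1)$, the participant can estimate $|\rho|$ consistently. Set

$$s_l=\operatorname{sign}\rho,\qquad \kappa=\theta|\rho|\sqrt{\frac{\delta\alpha_l}{1+\theta\rho^2}}.$$

The noise $(I-ee^\top)Z''$ is independent of $Z''^\top e$. Hence

$$(I-ee^\top)X''v+\kappa|\rho|\sqrt n\,e=\kappa s_l\sigma+\xi+o(\sqrt n),$$

where $\xi$ is standard Gaussian given $x$, the graph, $e$ and all other blocks.

The number $\kappa$ is bounded below with probability $1-o(1)$. Rescaling and adding independent noise reduces the strength to a fixed small $\eta_l>0$. The participant then holds $s_ly_0^l+o(\sqrt n)$, where $y_0^l$ is an exact seed. The seeds and remaining columns have the joint law of Appendix B.1.

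*Running the protocol.* All updates are odd, so in round 1 participant $l$ approximates $s_l$ times the ideal vectors. The inner product of two active participants' broadcasts reveals $s_ls_j$ once the approximation is fine enough. Everyone then adopts the sign of the first active participant, and Lemma 3 applies up to this common sign.

Round each final coordinate $\hat a_i$ randomly, with mean $\hat a_i/\delta$ clipped to $[-1,1]$. This rule is Lipschitz. Applied to $a=\mathbb E[\sigma\mid V]$, it has expected overlap at least $\mathbb E\|a\|_1-\delta n$.

By (5) and monotonicity, the limiting total strength as $K\to\infty$ is at least $\Sigma_Q$ computed with $\widetilde\Gamma_l$. Lemma 1 and continuity as $\delta\downarrow0$ finish the proof. ∎

### B.3 The information in one participant's data

Put $\mathcal I(t)=\frac12\int_0^t(1-F)$. By (1) and Lemma 1, a score of strength $t$ carries information $n\mathcal I(t)+o(n)$ about $\sigma$, given the graph. Define

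$$\Psi(h,q)=\mathcal I(h+g_l(q))+\frac{\alpha_l}2\log(1+\theta q)+\frac{\alpha_l\theta(1-q)}{2(1+\theta q)}.$$

**Lemma 4.** Let $y$ be an independent score of strength $h>0$, and put $q=F(h+\Gamma_l(h))$. Then
$$I(\sigma,u;X,y\mid\mathcal G)\ge n\Psi(h,q)-o(n).$$

*Proof.* Write $t(h)=h+\Gamma_l(h)$. Apply Lemma 3 and (5) to a single participant with a seed of strength $h'$, and clip its estimate to $[-1,1]^n$. The minimum mean square error per label is asymptotically at most $1-F(t(h'))$. For every $n$, it is also at most the integrable function $1-f(h')$.

By (1) and the reverse Fatou lemma,

$$\limsup_n\frac1nH(\sigma\mid\mathcal G,X,y)\le\frac12\int_h^\infty\big(1-F(t(h'))\big)\,dh'.$$

Substitute $h'=t-g_l(F(t))$. The right side becomes

$$\mathcal I(\infty)-\mathcal I(t(h))-\frac12\int_q^1(1-s)g_l'(s)\,ds,$$

and the last integral equals

$$\frac{\alpha_l\theta(1-q)}{1+\theta q}-\alpha_l\log\frac{1+\theta}{1+\theta q}.$$

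Dominated convergence in (1) gives $H(\sigma\mid\mathcal G)/n\to\mathcal I(\infty)$. Finally, $I(u;X,y\mid\sigma,\mathcal G)=\frac{m_l}2\log(1+\theta)$. The chain rule proves the claim. ∎

### B.4 The residual matrix

We turn to Theorem 1(a). Write $\theta_0$ for the true signal parameter. Fix $\nu,\eta>0$, and construct the coupling with $\theta=(1+\nu)\theta_0$ and all $\eta_l=\eta$.

Let $Y^l=X^l+\sqrt\nu\,\widetilde W^l$, with fresh standard Gaussian matrices $\widetilde W^l$. The matrices $Y^l/\sqrt{1+\nu}$ have the true distribution, and we run the given protocol on them. Fix its random bits to values that do not increase its error. By padding, assume that its length satisfies $n\le B=o(n^2)$.

A quantity is *negligible*, written $\mathrm{negl}$, if
$$\lim_{K\to\infty}\limsup_{n\to\infty}|\mathrm{negl}|/n=0.$$

Fix $l$ and $r$, and put $S=S_l^r$ and $k=rK$. By (9) and Lemma 2, the law of $Y^l$ given $(x,S)$ is Gaussian with mean $M_k+\Delta_k+P_k\Theta P'_k$. Its variance is $1+\nu$ on the unexplored block and $\nu$ on the orthogonal complement. Call this law $\mathsf N_x^{l,r}$. Let $\mathsf N_0^{l,r}$ have the same covariance and mean $M_k$. The latter law depends only on $S$.

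An invertible affine map determined by $S$ turns $\mathsf N_0^{l,r}$ into the standard Gaussian law, and turns $Y^l$ into

$$R=\Xi+\Delta_k/\sqrt\nu+\widetilde Z,\qquad \Xi=\phi\psi^\top/\sqrt n.$$

Here $\phi=P_k\sigma$, $\psi=\sqrt{\theta_0}\,P'_ku$, and $\widetilde Z$ is standard Gaussian and independent of $(x,S)$. Put $\omega=\mathbb E\|\Xi\|_F^2=O(n)$.

**Lemma 5.** $I(x;\sqrt{1+\nu}\,\Xi+\widetilde Z\mid S)\ge(1+\nu)\omega/2-\mathrm{negl}$.

*Proof.* Let $Y'=X^l+\sqrt{\nu'}\,\widetilde W^l$ for a fixed $\nu'>0$. Its component in the unexplored block is a degradation of $\sqrt{1+\nu}\,\Xi+\widetilde Z$. By (2), the other component adds at most $\mathbb E\|\Delta_k\|_F^2/(2\nu')=o(n)$ information. So the left side of the lemma is at least $I(\sigma,u;Y'\mid S)-o(n)$.

Let $y$ merge the seeds and the other participants' scores contained in $S$. It has strength $h=h_l^r>0$, and

$$I(\sigma,u;Y'\mid S)\ge I(\sigma,u;Y',y\mid\mathcal G)-I(\sigma,u;S\mid\mathcal G).$$

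By Lemma 2(b), Lemma 4 applies to the first term, with signal parameter $\theta/(1+\nu')$. The second term, divided by $n$, tends to the first two terms of $\Psi(h,q_k)$. By (8), $(1+\nu)\omega/(2n)$ tends to its third term.

Let $n\to\infty$ and then $\nu'\downarrow0$. The deficit in the lemma, divided by $n$, is asymptotically at most

$$\Psi(h,q_k)-\Psi\big(h,F(h+\Gamma_l(h))\big).$$

This tends to zero as $K\to\infty$ by (5). ∎

### B.5 Arbitrary messages

Let $\Pi_r$ be the transcript through round $r$. Let $\Pi'$ consist of $\Pi_{r-1}$ and participant $l$'s message in round $r$. Let $A_l^r$ be the set of matrices on which $l$ would send its recorded messages through round $r$, given the graph and the preceding broadcasts. This set is determined by $(\mathcal G,\Pi')$. Define

$$J_l^r=\mathbb E\log\frac{\mathsf N_x^{l,r}(A_l^r)}{\mathsf N_0^{l,r}(A_l^r)},\qquad J_l^0=0.$$

Given $(x,S)$, the participants' matrices are independent by Lemma 2. For $r\ge2$, the probability of a transcript $\Pi_{r-1}$, given also $Y^l$, is therefore

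$$\mathbf 1[Y^l\in A_l^{r-1}]\prod_{j\ne l}\mathsf N_x^{j,r-1}(A_j^{r-1}).$$

Replacing each $\mathsf N_x$ by $\mathsf N_0$ gives a distribution on transcripts that does not depend on $x$. Mutual information is at most the expected divergence from any such distribution. The last message in $\Pi'$ is a function of $(Y^l,\mathcal G,\Pi_{r-1})$. Hence, for all $r\ge1$,

$$I(x;\Pi'\mid R,S)\le\sum_{j\ne l}J_j^{r-1}.\tag{10}$$

The same argument gives

$$I(x;\Pi_Q\mid V)\le\sum_jJ_j^Q.\tag{11}$$

**Lemma 6.** If $I(x;\Pi'\mid R,S)$ is negligible, then $J_l^r\le\mathrm{negl}$.

*Proof.* We work in the coordinates of $R$ and drop the indices $l,r$. Put $\tau_n=(B/n^2)^{1/3}$ and $t=\lceil n\tau_n^2\rceil$. Then

$$\tau_n\to0,\qquad t\to\infty,\qquad B/t=o(n),\qquad t/\tau_n=o(n).$$

*Step 1: reducing the posterior covariance.* Let $z=\sqrt\tau(\phi,\psi)+\xi$ with fresh noise, and put $U=(S,\Pi',z)$. Integrating the second identity in (1) shows that some $\tau\le\tau_n$ satisfies

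$$\mathbb E\|\operatorname{Cov}((\phi,\psi)\mid R,U)\|_F^2=O(n/\tau_n).\tag{12}$$

By (2), $z$ adds only $o(n)$ information. Given $(R,U)$, let $\bar\phi,\bar\psi$ be the means of $\phi,\psi$, and let $C$ be their cross-covariance.

*Step 2: the posterior mean of the residual is small.* Let $R'=\sqrt\nu\,\Xi+Z'$ with fresh noise. Given $S$, the pair $(R,R')$ can simulate the channel in Lemma 5, because $\Delta_k$ is orthogonal to the unexplored block. Apply the chain rule in the order $R,\Pi',z,R'$, and use (2):

$$\frac{(1+\nu)\omega}2-\mathrm{negl}\le\frac\omega2+\mathrm{negl}+\frac\nu2\Big(\omega-\mathbb E\|\mathbb E[\Xi\mid R,U]\|_F^2\Big).$$

Thus $\mathbb E\|\mathbb E[\Xi\mid R,U]\|_F^2$ is negligible. Since $\sqrt n\,\mathbb E[\Xi\mid R,U]=\bar\phi\bar\psi^\top+C$, (12) shows that $\mathbb E\|\bar\phi\bar\psi^\top\|_F^2/n$ is negligible too.

The operator norm satisfies $\mathbb E\|R\|^2=O(n)$, with a limiting constant independent of $K$. Cauchy–Schwarz gives

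$$\mathbb E[\bar\phi^\top R\bar\psi]/\sqrt n=\mathrm{negl}.\tag{13}$$

*Step 3: an upper bound on the remaining information.* Given $(x,U)$, the law of $R$ is $\mathsf N_x$ conditioned on $A$. Therefore

$$\mathbb E\,\mathrm{KL}(\mathbb P_{R\mid x,U}\,\|\,\mathsf N_0)=\frac\omega2+o(n)+\mathbb E\log\frac1{\mathsf N_x(A)}.\tag{14}$$

The last term is at most $H(\Pi'\mid x,S)\le B$. Also, $\mathbb P_{R\mid U}$ is supported on $A$, so its divergence from $\mathsf N_0$ is at least $\log(1/\mathsf N_0(A))$. Subtracting the two divergences gives

$$I(x;R\mid U)\le\omega/2+o(n)-J.\tag{15}$$

*Step 4: a matching lower bound.* Draw $x^1,\dots,x^t$ independently from the posterior given $(R,U)$, with corresponding vectors $\phi^i,\psi^i$. Define

$$\Lambda=\frac1{\sqrt n}\Big(\sum_i\phi^i(\psi^i)^\top-\frac1{t-1}\sum_{i\ne j}\phi^i(\psi^j)^\top\Big).$$

This is a function of the samples and $S$. Conditional independence gives the first inequality below. The second uses the variational formula for divergence, together with (14) and convexity:

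$$\begin{aligned}tI(x;R\mid U)&\ge I(x^1,\dots,x^t;R\mid U)\\
&=\mathbb E\,\mathrm{KL}(\mathbb P_{R\mid x^1,\dots,x^t,U}\|\mathsf N_0)-\mathbb E\,\mathrm{KL}(\mathbb P_{R\mid U}\|\mathsf N_0)\\
&\ge\mathbb E\langle\Lambda,R\rangle-\tfrac12\mathbb E\|\Lambda\|_F^2-B-O(n).\end{aligned}\tag{16}$$

We have $\mathbb E[\Lambda\mid R,U]=tC/\sqrt n$ and $\mathbb E\langle\Xi,R\rangle=\omega$. By (13),
$$\mathbb E\langle\Lambda,R\rangle/t=\omega-\mathrm{negl}.$$

The coefficients defining $\Lambda$ have zero row and column sums. We may therefore replace all vectors by their centered versions $\tilde\phi=\phi-\bar\phi$ and $\tilde\psi=\psi-\bar\psi$. On expanding the square, every term containing a sample index only once vanishes. Writing $\mathbb E'$ for expectation given $(R,U)$, we obtain

$$n\,\mathbb E'\|\Lambda\|_F^2=t\,\mathbb E'\big[\|\tilde\phi\|^2\|\tilde\psi\|^2\big]+t(t-1)\|C\|_F^2+\frac t{t-1}\Big(\mathbb E'\|\tilde\phi\|^2\,\mathbb E'\|\tilde\psi\|^2+\|C\|_F^2\Big).$$

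Now $\|\tilde\phi\|^2\le\|\phi\|^2+2|\langle\tilde\phi,\bar\phi\rangle|$. By (12), Cauchy–Schwarz and $\mathbb E\|\bar\phi\|^4=O(n^2)$, we have $\mathbb E\langle\tilde\phi,\bar\phi\rangle^2=o(n^2)$. The same holds for $\psi$. Hence $\mathbb E[\|\tilde\phi\|^2\|\tilde\psi\|^2]\le n\omega+o(n^2)$, and

$$\mathbb E\|\Lambda\|_F^2/t\le\omega+o(n)+O(t/\tau_n)+O(n/t)=\omega+o(n).$$

Dividing (16) by $t$ gives $I(x;R\mid U)\ge\omega/2-\mathrm{negl}$. Comparison with (15) proves the lemma. ∎

### B.6 Completing the lower bound

By (10), Lemma 6 and induction on $r$, every $J_l^r$ is at most negligible. By (11), $I(\sigma;\Pi_Q\mid V)$ is negligible. This remains true after appending to $\Pi_Q$ the bit recording whether $\langle\hat\sigma,\sigma\rangle\ge0$.

With this bit appended, put $a=\mathbb E[\sigma\mid V]$ and $a'=\mathbb E[\sigma\mid V,\Pi_Q]$. Then
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\le\mathbb E\|a'\|_1.$$

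The scores in $V$ have total strength $\gamma=L\eta+\sum_lg_l(q^l_{QK})$. For a fresh score $y$ of strength $s>0$, (1), the chain rule and (2) give

$$\frac{sn}2\big(1-F(\gamma+s)\big)-o(n)\le I(\sigma;y\mid V)\le\mathrm{negl}+\frac s2\big(n-\mathbb E\|a'\|^2\big).$$

Let $n\to\infty$, then $K\to\infty$, then $s\downarrow0$. Continuity of $F$ shows that
$$\mathbb E\|a'-a\|^2=\mathbb E\|a'\|^2-\mathbb E\|a\|^2$$
is negligible. Thus $\mathbb E\|a'\|_1\le\mathbb E\|a\|_1+\mathrm{negl}$, and Lemma 1(b) gives
$$\liminf_n\operatorname{err}\ge\lim_{K\to\infty}\mathcal E(\gamma).$$

Finally let $\eta,\nu\downarrow0$. By (5) and the joint continuity of $\Gamma_l$, the limiting strength tends to $\Sigma_Q$ for the true parameter $\theta_0$. This proves Theorem 1(a). ∎

## Appendix C: Proof for Corollary 2

In case (a), (4) gives $\Sigma_Q=0$ and $F(0)=0$. Hence $\mathcal E(\Sigma_Q)=1/2$, and Theorem 1(a) applies.

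In case (b), both $\Sigma_1$ and $\gamma^*$ are positive. Put $\gamma_l^*=T_l(\gamma^*)$. Uniqueness in (3) gives $\gamma_l^*=\Gamma_l(\gamma^*-\gamma_l^*)$. By induction, $\gamma_l^r$ is non-decreasing in $r$ and at most $\gamma_l^*$. Write $D_r=\gamma^*-\Sigma_r$.

By (1), $f'$ is bounded below by a positive constant on bounded intervals. Thus (6) gives $c>0$ such that $T_l(t')-T_l(t)\ge c(t'-t)$ for all $l$ and $0\le t\le t'\le\gamma^*$. Consequently,

$$\gamma_l^*-\gamma_l^{r+1}\ge c\sum_{j\ne l}(\gamma_j^*-\gamma_j^r).$$

Summing yields $D_{r+1}\ge c(L-1)D_r$. The first inequality in (7) now proves the lower bound.

For the upper bound, put $\alpha=\sum_l\alpha_l$ and $T=\sum_lT_l$. Monotonicity gives $\Sigma_{r+1}\ge T(\Sigma_r)$. For $0<t\le\gamma^*$, we have $t/F(t)\le\gamma^*/F(\gamma^*)=\alpha\theta^2-\theta\gamma^*$. Therefore

$$T(t)\ge t\Big(1+\frac{\gamma^*-t}{\alpha\theta}\Big).$$

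It follows that $D_{r+1}\le(1-\Sigma_1/(\alpha\theta))D_r$ for $r\ge1$. This also holds for $r=0$, because $\gamma^*<\alpha\theta$. Finally, $F(\gamma^*)-F(\Sigma_Q)\le D_Q/\gamma^*$ by Lemma 1(a), so (7) gives

$$\mathcal E(\Sigma_Q)-\mathcal E(\gamma^*)\le\frac12\Big(1-\frac{\Sigma_1}{\alpha\theta}\Big)^{Q/2}.$$

This proves the upper bound. ∎
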